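# A $\tilde d^{2/3}\sqrt T$ Lower Bound for Graph Action Bandits with Adaptive Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph action bandits in which the learner knows a finite pool $\mathcal G$ of graphs and is offered, in each round, a subset that may depend on past rewards. Wu and Amini (2024) state a regret bound of order $(\tilde dT)^{1/2}$ for graph action bandits, up to logarithms of $T$ and $|\mathcal G|$, where $\tilde d$ is the effective dimension of the graph neural tangent kernel. We prove that no algorithm attains this rate under adaptive availability. For $n\le M\le n^{4/3}$ we construct a pool of at most $M$ graphs with $\tilde d\le n$ on which every algorithm has regret $\Omega(\sqrt{MT})$ at a horizon polynomial in $n$. An algorithm that ignores the graph features matches this bound up to a factor $\sqrt{\log T}$. Taking $M=n^{4/3}$ gives $\Omega(\tilde d^{2/3}\sqrt T)$. Graphs with four nodes already force a loss larger than any power of the logarithm.

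## 1 Introduction

A reward model is useful in a bandit problem because it lets observations of one action inform the learner about others. For $M$ actions whose rewards are linear in $n$ features, it reduces the regret from $\sqrt{MT}$ to $\tilde O(\sqrt{nT})$. The same holds when only some actions are available in each round, provided that availability is fixed in advance (Chu et al., 2011; Valko et al., 2013). In applications such as molecule screening, however, the library is fixed while the shortlist is revised as results arrive.

Wu and Amini (2024) formulate the *graph action bandit* with a finite pool $\mathcal G$ and menus $\mathcal G_t\subset\mathcal G$. Their Theorem 4.1 states that their algorithm GNN-TS satisfies

$$R_T\le CB\sqrt{\tilde d\,T\,\log(T|\mathcal G|)\,\log(2+T\rho_{\max}/\lambda)}. \tag{1}$$

Here $B$ bounds reward differences, $\lambda$ is the regularization, and $\rho_{\max}$ is the top eigenvalue of the kernel matrix. They do not specify how menus are generated, and their argument uses only that $\mathcal G_t$ is determined by the past.

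The bound on $\gamma_t(G_t)$ in their main proof omits the exploration scale $\nu$, which is at least of order $\sqrt{\tilde d\log T}$ under unit noise. It is natural to ask whether a better analysis, or a better algorithm, recovers the rate in (1). The pool is known and finite, so one might expect a union bound over it to absorb the adaptivity of the menus.

**Contribution.** We show that the rate cannot be recovered. A pool of $n^{4/3}$ graphs with kernel rank at most $n$ can force regret $\Omega(n^{2/3}\sqrt T)$. Our bound is tight, up to logarithms, in two senses. For pools of at most $n^{4/3}$ graphs, it is minimax optimal to treat the graphs as unrelated arms. For menus that change at most about $n^{1/3}$ times, it is minimax optimal to discard all data at each change. We also obtain a superpolylogarithmic loss with four-node graphs. The proof uses selection bias: by choosing which graphs to offer, the environment exactly cancels the information that the features would carry about the best one.

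**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb I$ for an indicator, and $\varphi_v$ for the density of $\mathcal N(0,v)$. The letters $c,C,n_0$ denote positive universal constants, and $\tilde O$ hides powers of $\log(T|\mathcal G|)$. For kernels, $k\succeq k'$ means that $k-k'$ is positive semidefinite.

## 2 Related Works

**Graph and Kernel Bandits.** Kassraie et al. (2022) analyze bandits with the graph neural tangent kernel (GNTK). For a fixed menu they obtain regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Ma and Scarlett (2026) prove a lower bound of this order, up to a logarithm, for general continuous kernels on compact domains. Our pools have $\gamma_T=O(n\log T)$, so our bound exceeds $\sqrt{T\gamma_T}$ by a polynomial factor.

**Adaptive Action Sets.** The closest work is Jin (2026), which answers a question of Foster and Rakhlin (2020). For adaptive menus of $K\le n$ vectors from the whole unit ball of $\mathbb R^n$, the minimax regret is $K^{1/4}\sqrt{nT}$ up to logarithms. That lower bound manufactures a fresh action correlated with the error of a Gaussian posterior. It therefore does not contradict a bound containing $\log|\mathcal G|$. Nor does it transfer to a small pool: under a Gaussian posterior, the best of $M$ prescribed actions exceeds its mean by only $O(\sqrt{\log M})$ standard deviations.

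We borrow Jin's outer scheme, which hides one good action per phase, keeps a posterior Gaussian, and budgets its variance. The mechanism that hides the action is different. To our knowledge, ours is the first polynomial separation between adaptive and oblivious menus drawn from a pool of polynomial size.

**Adaptive Data and Borrowed Tools.** Adaptive sampling can inflate the error in estimating one linear functional by a factor $\sqrt n$ (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). These estimation results do not give regret bounds, since a learner can test a doubtful action by playing it.

Low-rank approximations of the identity matrix appear in lower bounds for misspecified models (Du et al., 2020; Lattimore et al., 2020), whereas our model is exactly specified. Our set systems come from the polynomial designs of Nisan and Wigderson (1994) and from a greedy high-girth construction in the tradition of Erdős and Sachs (1963). The alternating tree vectors are of the kind used by Guruswami et al. (2022). Erasing a secret shift by rejection sampling is an idea familiar from Lyubashevsky (2012).

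## 3 Problem Formulation and Methodology

### 3.1 Graph Action Bandit with Adaptive Menus

The learner knows the pool $\mathcal G$ and the horizon $T$. In round $t$ it sees a nonempty menu $\mathcal G_t\subset\mathcal G$, chooses $G_t\in\mathcal G_t$, and observes $y_t=\mu(G_t)+\varepsilon_t$. The noise is i.i.d. $\mathcal N(0,1)$. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{G\in\mathcal G_t}\mu(G)-\mu(G_t)\Big).$$

A *menu rule* is a deterministic map from past actions and rewards to the next menu. An instance consists of a reward function $\mu$ and a menu rule. Both are fixed before play and unknown to the learner, which may randomize.

Given $S\le T$, put $\ell=\lfloor T/S\rfloor$. Split the horizon into $S$ consecutive phases of length $\ell$, adding leftover rounds to the last phase. An *$S$-phase rule* keeps the menu constant within each phase.

### 3.2 Graph Neural Tangent Kernel Model

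We use the architecture of Wu and Amini, with any feature dimension $d\ge2$ and depth $L\ge2$. A graph with $N$ nodes, adjacency matrix $\mathbf A$ and features $\mathbf X$ has aggregated features $h_1^G,\dots,h_N^G$. These are the rows of $\mathbf{AX}$, normalized to unit length. The GNTK is

$$k(G,G')=\frac1{N^2}\sum_{i,j}k_{\rm MLP}(h_i^G,h_j^{G'}).$$

We normalize the ReLU tangent kernel to equal one on the diagonal. Thus $k_{\rm MLP}=\Theta_L/L$, where (Bietti and Mairal, 2019)

$$\Sigma_1=\Theta_1=\langle h,h'\rangle,\qquad \Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad \Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1},$$

$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.$$

The norm $\|\mu\|_k$ is the least RKHS norm, under $k_{\rm MLP}$, of a function $f$ with $\mu(G)=\frac1N\sum_if(h_i^G)$ on $\mathcal G$. It equals $(\boldsymbol\mu^\top\mathbf K^{-1}\boldsymbol\mu)^{1/2}$ when the kernel matrix $\mathbf K$ of the pool is invertible. We call $\mu$ *admissible* if $\|\mu\|_k\le1$ and $|\mu|\le1/2$.

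The effective dimension of Wu and Amini is

$$\tilde d=\frac{\log\det(\mathbf I+T\mathbf K/\lambda)}{\log(1+T\rho_{\max}/\lambda)}.$$

It satisfies $\tilde d\le\operatorname{rank}\mathbf K$ for every $\lambda>0$.

### 3.3 The Hard Pool

A *needle system* with parameters $(s,r,w,q)$ consists of sets $e_1,\dots,e_s\subset[r]$ of size $w$ and functions $u_1,\dots,u_s:[r]\to[-q,q]$ such that

$$\sum_{x\in e_i}u_j(x)=q\,\mathbb I\{i=j\}+D_{ij},\qquad D_{jj}=0,\quad D_{ij}\in\{-1,0,1\}. \tag{2}$$

So $u_j$ singles out $e_j$, apart from a small *crosstalk* $D_{ij}$ on the other sets. Fix such a system and integers $n,S,N,T$ satisfying

$$\begin{gathered}s\ge50,\qquad q\ge4096\log(100s),\qquad 1\le S\le\min\{q,n^{1/3}\},\\ s+Sr+1\le n,\qquad w+1\le N\le n^{1/3},\qquad T\ge T_0:=L2^Ln^6.\end{gathered} \tag{3}$$

We use a *shared type* for each $i\in[s]$, a *phase type* for each $(b,x)\in[S]\times[r]$, and one *null type*. Assign these types distinct unit vectors among

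$$\big(\cos(\pi a/n),\ \sin(\pi a/n),\ 0,\dots,0\big),\qquad a=0,\dots,n-1. \tag{4}$$

The graph $G_{b,i}$ has one node of shared type $i$, one node of type $(b,x)$ for each $x\in e_i$, and $N-w-1$ null nodes. The graph $G_0$ has $N$ null nodes.

Types prescribe aggregated features. To realize a prescribed matrix $\mathbf H$ of such features, take the complete graph, whose adjacency matrix is invertible, and set $\mathbf X=\mathbf A^{-1}\mathbf H$.

The pool consists of these $Ss+1$ graphs. Their kernel embeddings lie in the span of $n$ fixed vectors, so $\operatorname{rank}\mathbf K\le n$.

Set

$$\Delta=\sqrt{\frac{Ss}{512T}},\qquad\delta=\frac\Delta q,\qquad\tau^2=32S\delta^2\le\frac{s}{16T}. \tag{5}$$

Draw independent $g_1,\dots,g_s\sim\mathcal N(0,\tau^2)$ and independent uniform indices $J_1,\dots,J_S\in[s]$. The reward is

$$\mu(G_0)=0,\qquad\mu(G_{b,i})=g_i+\delta\sum_{x\in e_i}u_{J_b}(x)=g_i+\delta D_{iJ_b}+\Delta\,\mathbb I\{i=J_b\}. \tag{6}$$

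If every $G_{b,i}$ were offered in phase $b$, the learner could decode $J_b$ from the crosstalk. The menu rule prevents this.

### 3.4 The Menu Rule

For $v\ge4\delta^2$, $x\in\mathbb R$ and $\xi\in\{-1,0,1\}$, define

$$p_v(\xi\mid x)=\frac13\exp\Big(\frac{x^2}{2v}-\frac{(x-\delta\xi)^2}{2(v-2\delta^2)}\Big).$$

Lemma 5.1 shows that these three numbers sum to at most one.

**Algorithm 1 (menu rule).** Initially every $i\in[s]$ is active, with $\hat g_i=0$ and $v_i=\tau^2$. Retirement is permanent. In phase $b=1,\dots,S$:

1. Retire every active $i$ with $v_i<\tau^2/2$.
2. Independently for each active $i$, draw a digit $\xi_i\in\{-1,0,1\}$ with probabilities $p_{v_i}(\cdot\mid g_i-\hat g_i)$. With the remaining probability, retire $i$. If a digit is drawn, set $\hat g_i\leftarrow\hat g_i+\delta\xi_i$ and $v_i\leftarrow v_i-2\delta^2$.
3. Let $A_b=\{i\text{ active}:\xi_i=-D_{iJ_b}\}$. Offer $\{G_0\}\cup\{G_{b,i}:i\in A_b\}$ throughout the phase.
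4. Whenever $G_{b,i}$ is played with reward $y$, set $y'=y-\delta D_{iJ_b}-\Delta\mathbb I\{i=J_b\}$ and update
$$\hat g_i\leftarrow\frac{\hat g_i+v_iy'}{1+v_i},\qquad v_i\leftarrow\frac{v_i}{1+v_i}.$$

Step 2 is well defined because $\tau^2/2\ge16\delta^2$. We implement its draws with an array $U$ of independent uniform variables. Once $(g,J,U)$ is fixed, Algorithm 1 is a deterministic $S$-phase rule.

The rule offers a graph exactly when a small, previously unknown part of $g_i$ cancels its crosstalk. Each phase spends variance of order $\delta^2\asymp Ss/(q^2T)$ from a budget of order $s/T$, which allows $S\asymp q$ phases. We will use $r\asymp q^2$ types per phase, so $n$ types allow $S\asymp n^{1/3}$. This is the source of the exponent $2/3$.

## 4 Regret Lower Bound

Throughout this section, $n\ge n_0$ and $T\ge T_0=L2^Ln^6$.

**Theorem 4.1.** *For each integer $1\le S\le n^{1/3}/4$ there is a pool of at most $Sn$ graphs, with $N\le n^{1/3}$ nodes each and $\operatorname{rank}\mathbf K\le n$, with the following property. For every algorithm there are an admissible reward and an $S$-phase rule such that*

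$$R_T\ge c\sqrt{SnT}.$$

*In particular, a pool of at most $n^{4/3}$ graphs forces regret $\Omega(n^{2/3}\sqrt T)$, and hence $\Omega(\tilde d^{2/3}\sqrt T)$.*

Since $\mathbf K$ has rank at most $n$, these instances are also linear bandits in $\mathbb R^n$ with actions and parameter in the unit ball.

Let $\mathfrak R_T(n,M)$ be the largest minimax regret over pools of size at most $M$ and rank at most $n$. The minimax regret is taken over admissible rewards and arbitrary menu rules. Define $\mathfrak R_T(n,M,S)$ in the same way with $S$-phase rules.

**Corollary 4.2.** *If $n\le M\le n^{4/3}$, then*

$$c\sqrt{MT}\le\mathfrak R_T(n,M)\le C\sqrt{MT\log T}.$$

*If $1\le S\le n^{1/3}/4$ and $M\ge Sn$, then*

$$c\sqrt{SnT}\le\mathfrak R_T(n,M,S)\le C\sqrt{SnT\log(MT)}.$$

The first upper bound uses no features. The second uses no data from earlier phases.

Large graphs are not needed to rule out $\tilde O(\sqrt{\tilde dT})$.

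**Theorem 4.3.** *For each $4\le N\le n^{1/3}$ there is a pool of at most $n^{4/3}$ graphs, with $N$ nodes each and $\operatorname{rank}\mathbf K\le n$, with the following property. For every algorithm there are an admissible reward and a menu rule such that*

$$R_T\ge c\sqrt{nT}\,\exp\Big(\tfrac1{120}\sqrt{\log N\,\log n}\Big).$$

Wu and Amini assume that $\mathbf K$ is positive definite. This assumption does not remove the obstruction.

**Proposition 4.4.** *The pools in Theorems 4.1 and 4.3 can be perturbed so that $\mathbf K$ is positive definite and $\tilde d\le n+1$ for all $\lambda\ge1$. Their lower bounds decrease by at most one.*

The perturbed instances satisfy Assumptions 1–3 of Wu and Amini with $R=B=\sigma_\varepsilon=1$. For fixed $L$, $T=T_0$ and any $\lambda\ge1$, the right side of (1) is $O(\sqrt{nT}\log n)$. Hence no algorithm satisfies (1) under adaptive menus, even with additional logarithmic factors and even for $N=4$.

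We do not determine the exponent for pools larger than $n^{4/3}$ with arbitrarily many menu changes. The upper bound of Jin (2026) gives $\mathfrak R_T(n,M)\le Cn^{3/4}(\log M)^{1/4}\sqrt T\log(2nT)$ for $M\ge n$. For larger pools of polynomial size, the exponent of $n$ therefore lies in $[2/3,3/4]$.

## 5 Proof of the Lower Bound

Fix an algorithm, assume (3), and run the algorithm against the random instance of Section 3. The *record* at any moment consists of the learner's random seed, the indices $J_b$ of the phases begun so far, and all outcomes of Step 2, actions and rewards so far. It determines the state of Algorithm 1 and everything the learner has seen. Let $\mathcal H_b$ be the record just before phase $b$, which excludes $J_b$. The lemmas below are proved in the appendices.

### 5.1 Cancellation of the Crosstalk

The first lemma splits a uniform digit off a Gaussian variable and leaves an exactly Gaussian remainder.

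**Lemma 5.1 (Gaussian Splitting).** *Let $v\ge4\delta^2$ and $v'=v-2\delta^2$. For all $x$, we have $\sum_\xi p_v(\xi\mid x)\le1$ and*

$$\varphi_v(x)\,p_v(\xi\mid x)=\tfrac13\sqrt{v'/v}\;\varphi_{v'}(x-\delta\xi).$$

In phase $b$, put $z_i=g_i+\delta D_{iJ_b}$ for $i\in A_b$. The offered graphs then have means $\mu(G_{b,i})=z_i+\Delta\mathbb I\{i=J_b\}$. The next lemma shows that even the exact values of all the $z_i$ reveal nothing about the good index.

**Lemma 5.2 (Exact Cancellation).** *The index $J_b$ is independent of $W_b=(\mathcal H_b,A_b,(z_i)_{i\in A_b})$.*

### 5.2 Availability and Exploration Bounds

The good graph is often offered but seldom played.

**Lemma 5.3.** *For every $b$, we have $\mathbb P(J_b\in A_b)\ge1/5$.*

**Lemma 5.4.** *Let $Q_b$ count the plays of $G_{b,J_b}$ in the first $\ell$ rounds of phase $b$. Then $\mathbb EQ_b\le(1/50+1/45)\ell$.*

### 5.3 Proof of Theorems 4.1 and 4.3

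It remains to check admissibility and to supply needle systems. Let $\mathcal E=\{\max_i|g_i|\le\Delta/8\}$.

**Lemma 5.5 (Admissibility).** *On $\mathcal E$, the reward (6) is the node average of a function $f$ with RKHS norm at most $1/7$. In particular, it is admissible.*

**Lemma 5.6 (Needle Systems).** *Needle systems exist with the following parameters.*

*(a) $(s,r,w,q)=(p^3,p^2,p,p-1)$, for every prime $p\ge3$.*

*(b) $q=w(w-1)^h$ and $s=qr$, for all integers $w\ge3$, $h\ge1$ and $r\ge(2w^2q)^{2h+2}$.*

**Main Proof.** By (3) and (5), $\Delta^2/\tau^2=q^2/(32S)\ge q/32$. A union bound gives

$$\mathbb P(\mathcal E^c)\le2s\,e^{-q/4096}\le1/50.$$

On $\mathcal E\cap\{J_b\in A_b\}$, every offered graph other than $G_{b,J_b}$ has gap at least $\Delta-\Delta/4-\delta\ge\Delta/2$. Let $\mathrm{Reg}_b$ be the sum of the gaps incurred in phase $b$. Then

$$\mathrm{Reg}_b\,\mathbb I_{\mathcal E}\ge\frac\Delta2\Big(\ell\,\mathbb I\{J_b\in A_b\}-\ell\,\mathbb I_{\mathcal E^c}-Q_b\Big).$$

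Apply Lemmas 5.3 and 5.4, sum over phases, and use $S\ell\ge T/2$:

$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_b\mathrm{Reg}_b\Big]\ge\frac{S\ell\Delta}2\Big(\frac15-\frac2{50}-\frac1{45}\Big)\ge\frac{T\Delta}{32}\ge\frac{\sqrt{SsT}}{725}.$$

The triple $(g,J,U)$ is independent of the noise and of the learner's seed. Hence some value of this triple for which $\mathcal E$ holds gives

$$R_T\ge\sqrt{SsT}/725. \tag{7}$$

This value defines an admissible reward and a deterministic $S$-phase rule. We now choose the parameters.

*Theorem 4.1.* By Bertrand's postulate, there is a prime $p\in[n^{1/3}/3,\,2n^{1/3}/3]$. Use Lemma 5.6(a) with $N=p+1$. For large $n$ we have $S\le n^{1/3}/4\le q$ and $s+Sr+1\le2p^3\le n$, and the other conditions in (3) also hold. The pool has $Sp^3+1\le Sn$ graphs. Since $s\ge n/27$, the theorem follows from (7).

*Theorem 4.3.* Set

$$w=\min\{N-1,\lfloor n^{1/24}\rfloor\},\qquad h=\Big\lfloor\sqrt{\tfrac{\log n}{24\log w}}\Big\rfloor,\qquad S=q=w(w-1)^h,\qquad r=\Big\lfloor\frac n{3q}\Big\rfloor.$$

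For large $n$ we have $w\ge3$, $h\ge1$ and $\log w\ge\frac19\log N$. Also $w^{24h^2}\le n$ and $q\le w^{h+1}\le n^{1/12}$. Therefore

$$r\ge\frac n{6q}\ge w^{24h^2-h-3}\ge w^{(h+4)(2h+2)}\ge(2w^2q)^{2h+2}.$$

Lemma 5.6(b) applies, with $s=qr\ge n/6$ and $s+Sr+1=2qr+1\le n$. Moreover,

$$\log q\ge h\log(w-1)\ge\frac14\sqrt{\frac{\log n\,\log w}{24}}\ge\frac1{60}\sqrt{\log n\,\log N}.$$

So (3) holds for large $n$, uniformly in $N$. The pool has $qs+1\le n^{4/3}$ graphs, and (7) gives the claim. ∎

## A Proofs for the Lemmas on the Menu Rule

### A.1 Proof of Lemma 5.1

The identity follows by multiplying the two exponentials. For the inequality, expand the square and drop the factor $e^{-\delta^2\xi^2/(2v')}\le1$. This gives

$$\sum_\xi p_v(\xi\mid x)\le e^{-x^2\delta^2/(vv')}\,\frac{1+2\cosh(x\delta/v')}3\le\exp\Big(-\frac{x^2\delta^2}{vv'}+\frac{x^2\delta^2}{2v'^2}\Big)\le1.$$

We used $1\le\cosh a\le e^{a^2/2}$ and $2v'\ge v$. ∎

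### A.2 Proof of Lemma 5.2

We first establish an invariant: *given the record, the $g_i$ are independent, and $g_i\sim\mathcal N(\hat g_i,v_i)$ for each active $i$.*

It holds initially. Add entries to the record one at a time.

- The index $J_b$ is independent of $(g,\mathcal H_b)$, since earlier menus and rewards do not involve it. Adding it does not change the posterior of $g$.
- An action is a function of the record, so it does not change the posterior either.
- The likelihood of the Step 2 outcome for $i$ depends on $g$ only through $g_i$. Bayes' rule therefore preserves the product form. If the outcome is a digit $\xi$, Lemma 5.1 gives the new marginal $\mathcal N(\hat g_i+\delta\xi,v_i-2\delta^2)$. Otherwise $i$ is retired.
- Given the record, a reward from $G_{b,i}$ is equivalent to observing $y'=g_i+\varepsilon_t$, and Step 4 is the Gaussian posterior update. A reward from $G_0$ does not involve $g$.

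This proves the invariant.

Now condition on $\mathcal H_b$. It determines the set $I$ of indices that survive Step 1, together with their values $(\hat g_i,v_i)$ before Step 2. Put $v_i'=v_i-2\delta^2$.

Given also $J_b=j$, the pairs formed by $g_i$ and its Step 2 outcome are independent over $i\in I$. The event $i\in A_b$ is the event that the digit $-D_{ij}$ is drawn. By Lemma 5.1, for every Borel set $F$,

$$\begin{aligned}\mathbb P(i\in A_b,\ z_i\in F\mid\mathcal H_b,J_b=j)&=\tfrac13\sqrt{v_i'/v_i}\int\mathbb I\{x+\delta D_{ij}\in F\}\,\varphi_{v_i'}(x-\hat g_i+\delta D_{ij})\,dx\\&=\tfrac13\sqrt{v_i'/v_i}\int_F\varphi_{v_i'}(z-\hat g_i)\,dz.\end{aligned}$$

The last expression does not depend on $j$. Hence neither does the conditional law of $(A_b,(z_i)_{i\in A_b})$. Since $J_b$ is independent of $\mathcal H_b$, it is independent of $W_b$. ∎

### A.3 Proof of Lemma 5.3

Over all phases, Step 2 reduces $v_i$ by at most $2S\delta^2=\tau^2/16$. Each play with index $i$ reduces it by $v_i^2/(1+v_i)\le\tau^4$. An index retired in Step 1 has therefore been played at least $7/(16\tau^2)\ge7T/s$ times. At most $s/7$ indices are retired in this way.

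By Lemma 5.1 and the invariant, one execution of Step 2 retires a given active index with conditional probability

$$1-\sqrt{1-2\delta^2/v_i}\le\frac{2\delta^2}{v_i}\le\frac{4\delta^2}{\tau^2}=\frac1{8S}.$$

The expected number of indices ever retired in Step 2 is thus at most $s/8$.

So, in expectation, at least $41s/56$ indices are active after Step 2 of phase $b$. Given $(\mathcal H_b,J_b)$, the three digits are equally likely, and hence $\mathbb E|A_b|\ge41s/168\ge s/5$. By Lemma 5.2, $\mathbb P(J_b\in A_b)=\mathbb E|A_b|/s$. ∎

### A.4 Proof of Lemma 5.4

We use the change-of-measure argument of Auer et al. (2002). Condition on $W_b$, which fixes the learner's seed, its past, the menu and the $z_i$.

Let $P_j$ be the law of the first $\ell$ rounds of the phase when the offered graphs $G_{b,i}$ have means $z_i+\Delta\mathbb I\{i=j\}$. Let $P_0$ be the law when they have means $z_i$. In both cases $G_0$ has mean zero. Let $T_j$ count the plays of $G_{b,j}$ in these rounds, so that $T_j=0$ for $j\notin A_b$.

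The chain rule gives $\mathrm{KL}(P_0\|P_j)=\Delta^2E_0T_j/2$. By Pinsker's inequality,

$$E_jT_j\le E_0T_j+\frac{\ell\Delta}2\sqrt{E_0T_j}.$$

By Lemma 5.2, $J_b$ is still uniform on $[s]$ given $W_b$. Average over $j$, using $\sum_jT_j\le\ell$ and Jensen's inequality:

$$\mathbb E[Q_b\mid W_b]\le\frac\ell s+\frac\ell2\sqrt{\frac{\ell\Delta^2}s}\le\ell\Big(\frac1{50}+\frac1{2\sqrt{512}}\Big)\le\ell\Big(\frac1{50}+\frac1{45}\Big).\qquad∎$$

## B Technical Lemmas and Remaining Proofs

### B.1 Proof of Lemma 5.5

**Lemma B.1.** *The Gram matrix of $k_{\rm MLP}$ at finitely many points $(\cos\alpha,\sin\alpha,0,\dots,0)$ with distinct angles in $[0,\pi)$ is positive definite. At the points (4), its least eigenvalue is at least $(\pi^2L2^Ln^3)^{-1}$.*

*Proof.* The functions $\kappa_0-\frac12$ and $\kappa_1$ have nonnegative Taylor coefficients. By the Schur product theorem, all $\Sigma_l$ and $\Theta_l$ are positive semidefinite, $\Theta_2\succeq\Sigma_2$, and $\Theta_{l+1}\succeq\Theta_l/2$. Hence $k_{\rm MLP}\succeq(2^{2-L}/L)\,\Sigma_2$.

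Write $\cos_+=\max(\cos,0)$, and let $c_j$ be its Fourier coefficients. Direct integration gives $|c_{2j}|=1/(\pi|4j^2-1|)$ and

$$\kappa_1(\cos\alpha)=\frac2\pi\int_0^{2\pi}\cos_+(\phi)\cos_+(\phi-\alpha)\,d\phi=4\sum_{j\in\mathbb Z}c_j^2e^{\mathrm ij\alpha}.$$

For any $n$ angles $\alpha_a$ and any $\beta\in\mathbb R^n$, it follows that

$$\sum_{a,a'}\beta_a\beta_{a'}\kappa_1(\cos(\alpha_a-\alpha_{a'}))\ge\frac1{4\pi^2n^4}\sum_{j=0}^{n-1}\Big|\sum_a\beta_ae^{2\mathrm ij\alpha_a}\Big|^2.$$

For distinct angles in $[0,\pi)$ and $\beta\ne0$, the last sum is positive, because a Vandermonde matrix with distinct nodes is invertible. For $\alpha_a=\pi a/n$, it equals $n\|\beta\|^2$. ∎

To prove Lemma 5.5, prescribe the value $Ng_i$ at shared type $i$, the value $N\delta u_{J_b}(x)$ at type $(b,x)$, and zero at the other points of (4). Averaging over nodes gives (6).

On $\mathcal E$, all prescribed values have magnitude at most $N\Delta$. By Lemma B.1 and $N^2Ss\le n^2$, the minimum-norm interpolant $f$ satisfies

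$$\|f\|^2\le\pi^2L2^Ln^3\cdot nN^2\Delta^2\le\frac{\pi^2}{512}\cdot\frac{T_0}T\le\frac1{49}.$$

Since $k_{\rm MLP}(h,h)=1$, we also have $|f|\le1/7$ everywhere. ∎

### B.2 Proof of Lemma 5.6

(a) Identify $[r]$ with $\mathbb F_p^2$. Let the $e_j$ be the sets $\{(x,P(x)):x\in\mathbb F_p\}$, where $P$ ranges over the $p^3$ polynomials of degree at most two. Distinct sets share at most two points. With $u_j=\mathbb I_{e_j}-1/p$, the sum in (2) equals $|e_i\cap e_j|-1$, as required.

(b) We choose $qr$ sets whose bipartite incidence graph has no cycle of length at most $4h+4$. Add sets one at a time, keeping every point in at most $2wq$ sets.

While fewer than $qr$ sets have been chosen, more than $r/2$ points have degree below $2wq$. At most $(2w^2q)^{2h+1}$ points lie within distance $4h+2$ of any given point. Since $r/2\ge w(2w^2q)^{2h+1}$, we can greedily select $w$ points of degree below $2wq$ at pairwise distance at least $4h+4$. Adding them as a set creates no cycle shorter than $4h+6$.

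Now measure distances from the vertex $e_j$ of the incidence graph. For $0\le a\le h$, put $u_j(x)=(-1)^a(w-1)^{h-a}$ at points $x$ at distance $2a+1$. Put $u_j=0$ elsewhere. Then $|u_j|\le q$, and the sum over $e_j$ is $q$.

Consider a set at distance $2a$, where $1\le a\le h+1$. It contains exactly one point at distance $2a-1$, since two such points would create a cycle of length at most $4a$. Its other $w-1$ points are at distance $2a+1$. The sum of $u_j$ over this set is therefore zero if $a\le h$, and $(-1)^h$ if $a=h+1$. The sum over any more distant set is zero. ∎

### B.3 Proof of Corollary 4.2

Both lower bounds follow from Theorem 4.1. For the first, take $S=\min\{\lfloor M/n\rfloor,\lfloor n^{1/3}/4\rfloor\}\ge M/(8n)$.

For the first upper bound, use UCB restricted to the menu, as in Kleinberg et al. (2010). A graph played $m\ge1$ times has index equal to its empirical mean plus $\sqrt{6\log T/m}$. Unplayed graphs have infinite index.

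Represent the noise by an independent sequence for each graph. Since $M\le T$, with probability at least $1-2/T$ every empirical mean of the first $m\le T$ rewards is within $\sqrt{6\log T/m}$ of the truth. On this event, for any menu rule, playing a graph with $m\ge1$ previous plays costs at most $2\sqrt{6\log T/m}$. Summing gives

$$R_T\le M+4\sqrt{6MT\log T}+2.$$

For the second upper bound, we use Theorem 22.1 of Lattimore and Szepesvári (2020). On a fixed set of at most $M$ actions in $\mathbb R^n$, with gaps at most one and 1-sub-Gaussian noise, phased elimination has expected regret $O(\sqrt{nt\log(Mt)})$ in $t$ rounds. Restart this algorithm in each phase. The menu is independent of that phase's noise, so the theorem applies conditionally on the past. Summing over phases with the Cauchy–Schwarz inequality proves the claim. ∎

### B.4 Proof of Proposition 4.4

In each graph, move the aggregated feature of one node to a nearby angle in $[0,\pi)$ that no other node in the pool uses. By Lemma B.1, the kernel embeddings of the perturbed graphs are linearly independent. Hence $\mathbf K$ is positive definite.

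Let $\rho_1\ge\rho_2\ge\cdots$ be its eigenvalues. For $\lambda\ge1$, concavity gives $\log(1+T\rho_1/\lambda)\ge\lambda^{-1}\log(1+T\rho_1)$. Therefore

$$\tilde d\le n+\frac{T\sum_{i>n}\rho_i}{\log(1+T\rho_1)}.$$

As the perturbation shrinks, the numerator tends to zero and the denominator has a positive limit. So $\tilde d\le n+1$ for all $\lambda\ge1$ once the perturbation is small enough.

By continuity of $k_{\rm MLP}$, we may also ensure that the node average of every $f$ with $\|f\|\le1$ changes by at most $\eta=T^{-2}$ on each graph.

Given an algorithm for the perturbed pool, regard it as an algorithm for the original pool. Take the function $f$ and the menu rule that yield (7), and use both on the perturbed pool. By Lemma 5.5, the resulting reward is admissible.

The laws of the two interactions have KL divergence at most $T\eta^2/2$, and hence total variation distance at most $\eta\sqrt T/2$. Each gap is at most one and changes by at most $2\eta$. The two regrets thus differ by at most $2\eta T+\eta T^{3/2}/2\le1$. ∎
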